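# When Phasor Measurements Remove the Spurious Local Minima of Power System State Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Least-squares state estimation can have spurious local minima even when every line flow and voltage magnitude is measured without error. We ask how many voltage phasors must be known for these minima to disappear. Consider any connected network in which complex power is measured at both ends of every line, with a common weight on each line, and in which phasor measurement units fix the voltages at some buses. Let $\lambda$ be the smallest eigenvalue of the normalized network Laplacian grounded at those buses. Suppose that the line loading, the relative weight of voltage measurements, and the relative weight of injection measurements are at most a small absolute constant times $\lambda$, $\lambda^{4/3}$ and $\lambda^{1/2}$, respectively. For exact data, we prove that the true state is the only critical point and that the objective satisfies a global Polyak–Łojasiewicz inequality. The exponent $1$ is optimal for excluding spurious local minima, and the exponent $4/3$ is optimal for excluding spurious critical points. For arbitrary measurement sets with paired real and reactive weights, we also give an explicit eigenvalue test under which every spurious critical point underestimates some voltage magnitude by more than 29%.**

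## I. Introduction

A state estimator reconstructs the voltage phasors of a power system from SCADA readings of power and voltage magnitude. The standard method, due to Schweppe [2], applies local search to a weighted least-squares objective. This objective is nonconvex, so the search may stop at a *spurious local minimum* even if the data are exact.

Zhang, Lavaei and Baldick [1] observed that such failures become rare as redundant measurements are added, and they proved a local recovery guarantee. They judged a global guarantee to be very hard or perhaps impossible to obtain, because power system measurements have poor restricted isometry constants.

### A. The role of phasor measurements

The same paper remarks that phasor measurement units (PMUs) do not cure the nonconvexity, and that spurious local minima can survive their addition. Yet a PMU at every bus obviously removes them. This leaves a quantitative question. *How well must the PMUs cover a network before local search succeeds from every initial point?*

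This differs from the usual placement question, which concerns observability. If all line flows are measured, then one known phasor already determines the state. Spurious local minima may nevertheless persist until a fixed fraction of the buses carry PMUs, as Section III shows.

### B. Main results

We measure coverage by the smallest eigenvalue $\lambda$ of the normalized Laplacian grounded at the PMU buses. We compare it with three local quantities: the line loading $\tau$, the relative weight $\varepsilon$ of voltage measurements, and the relative weight $\nu$ of injection measurements.

**Theorem 1** (Informal)**.** *Suppose that the data are exact, that PMUs fix the phasors at their buses, and that complex power is measured at both ends of each line with a common weight. There is an absolute constant $c_0>0$ such that, on any connected network with*
$$\tau\le c_0\lambda,\qquad \varepsilon\le c_0\lambda^{4/3},\qquad \nu\le c_0\lambda^{1/2},$$
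*the true state is the only critical point. Gradient descent with a small enough step converges to it linearly from any initial point. Neither of the first two exponents can be lowered.*

The number of buses does not appear in these conditions. If degrees and ratios of effective line weights are bounded, they can be met by placing PMUs at a fraction $O(\tau^{1/2}+\varepsilon^{3/8}+\nu)$ of the buses, plus one. Section V gives the precise statements, including an error bound for noisy SCADA data.

Section IV gives a guarantee with explicit constants that allows missing measurements and heavily weighted injections. It excludes every spurious critical point whose voltage magnitudes are all at least $1/\sqrt2$ times their true values. With two-ended flows, the milder condition $8(\tau^2+\varepsilon)<\lambda$ suffices for this.

### C. Other guarantees for state estimation

The closest work on PMU placement is by Li, Scaglione and Chang [3], who choose locations to improve the convergence of Gauss–Newton. Their analysis, like that of [1], depends on the initial error. Global landscape results for matrix recovery typically assume restricted isometry [4]. A refinement that accounts for structured measurements, with power system examples, appears in [5].

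Other methods avoid a poor initial point by solving a different problem. These include conic relaxations [6] and linear reformulations [7]. Guzel and Zhang [8] and Guzel, McRae and Zhang [9] fix the voltage magnitudes and obtain a spectral initialization and an optimality certificate for the angles. We use their pairing of real and reactive weights, and the linear forms $t_k$ below are the rows of their synchronization matrix, up to weighting.

These methods recover the state but do not exclude spurious minima of the original objective. To our knowledge, Theorem 1 is the first result to do so on meshed networks of arbitrary topology, with both magnitudes and angles unknown.

### D. Related work on power flow and synchronization

Our ring examples adapt the *twisted states* of oscillator networks [10], which are related to loop flows in power grids [11]. In synchronization, such states can be removed by enlarging the search space [12]. We keep the search space unchanged. The test in Section IV resembles fixed-point conditions for power flow solvability [13], and its proof uses the form of inequality that [1] adopted from Sun and Luo [14].

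### Notation

A bar denotes complex conjugation, $\circ$ is the entrywise product, and $[x]_+=\max\{x,0\}$. The real directional derivative of $g$ along $v$ is $Dg[v]$. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

## II. Formulation

### A. Measurements

The network is a connected graph on $N\ge2$ buses, and the true state $z\in\mathbb C^N$ has no zero entry. The current entering line $\{i,j\}$ at bus $i$ is $Y'_{ij}u_i-Y_{ij}u_j$, where $|Y_{ij}|=|Y_{ji}|\neq0$. This model includes line charging and transformers. A *series line* has $Y'_{ij}=Y_{ij}=Y_{ji}=Y'_{ji}$. The current injected at a bus is the sum of its line currents and a shunt current.

Each measurement $k$ is taken at a bus $i(k)$ and has the form
$$f_k(u)=\bar u_{i(k)}\,\ell_k(u),\tag{1}$$
with $\ell_k$ complex linear. For a squared voltage magnitude, $\ell_k(u)=u_{i(k)}$. For a flow or an injection, $\ell_k$ is the corresponding current, and $f_k$ is the conjugate of the complex power. Thus real and reactive powers come in pairs that share one weight.

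Let $\sigma_k=f_k(z)$ be the exact readings, and let $\mathcal P$ be a nonempty proper subset of the buses, at which PMUs supply the phasors. We study
$$\text{minimize}\quad g=\sum_k w_k|f_k(u)-\sigma_k|^2\quad\text{subject to}\quad u_i=z_i\ \ (i\in\mathcal P).\tag{2}$$
A point is *critical* if $Dg[v]=0$ for every $v$ that vanishes on $\mathcal P$. A critical point or local minimum is *spurious* if $g>0$ there. For vectors indexed by measurements, we write $\|x\|_w^2=\sum_kw_k|x_k|^2$.

### B. Relative coordinates

Put $s_i=u_i/z_i$, so that the true state is $s=\mathbf 1$. With $i=i(k)$, the $k$-th residual is
$$R_k=\bar s_i\,t_k(s)+\sigma_k(|s_i|^2-1),\qquad t_k(s)=\bar z_i\,\ell_k(z\circ s)-\sigma_ks_i.\tag{3}$$
Each $t_k$ is linear and satisfies $t_k(\mathbf 1)=0$. It is identically zero for a voltage measurement. For the flow from $i$ towards $j$, it is
$$t_k(s)=Y_{ij}\bar z_iz_j\,(s_i-s_j).\tag{4}$$
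For the injection at $i$, it is the sum of (4) over the neighbors $j$.

### C. Network parameters

Our global guarantee uses the following measurement set.

**Assumption 1.** *The flow on each line $\{i,j\}$ is measured at both ends with the same weight $w_{ij}>0$. The injection and squared voltage magnitude at bus $i$ have weights $w_i^{\rm inj}\ge0$ and $w_i^{\rm vol}\ge0$.*

Under this assumption, $g$ vanishes only at $z$. Indeed, a known nonzero phasor and the flow at its end of a line determine the phasor at the other end.

Define
$$c_{ij}=w_{ij}|Y_{ij}z_iz_j|^2,\qquad d_i=\sum_jc_{ij},\qquad \|x\|_d^2=\sum_id_i|x_i|^2.$$
The *grounded eigenvalue* $\lambda\in(0,1]$ is the largest constant such that
$$\sum_{\{i,j\}}c_{ij}|x_i-x_j|^2\ \ge\ \lambda\|x\|_d^2\qquad\text{whenever } x=0\text{ on }\mathcal P.\tag{5}$$
The three local parameters are
$$\tau^2=\max_i\frac1{d_i}\sum_{\substack{k\text{ power}\\ i(k)=i}}w_k|\sigma_k|^2,\qquad \varepsilon=\max_i\frac{w_i^{\rm vol}|z_i|^4}{d_i},\qquad \nu=\max_i\sum_{j\sim i}\frac{w_i^{\rm inj}}{w_{ij}}.$$
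For series lines without injection measurements, $\tau$ is at most the largest relative voltage difference $|z_i/z_j-1|$ across a line.

When its readings are zero, line $\{i,j\}$ contributes $c_{ij}\,q(s_i,s_j)$ to the objective, where
$$q(s_i,s_j)=(|s_i|^2+|s_j|^2)\,|s_i-s_j|^2\ \ge\ \tfrac12(|s_i|^2-|s_j|^2)^2.\tag{6}$$

## III. Spurious local minima on a ring

We first show that the number of PMUs may have to grow linearly with $N$, even when no power is flowing.

**Proposition 2.** *Consider a ring of series lines under Assumption 1, with $z=\mathbf 1$, $c_{ij}=1$, $w_i^{\rm inj}=0$ and $w_i^{\rm vol}=2\varepsilon$, where $0<\varepsilon\le1$. If $|\mathcal P|\le\sqrt\varepsilon N/160$, then (2) has a spurious local minimum with $|u_i|^2>1/2$ at every bus.*

*Proof:* Some arc between consecutive PMUs has $n\ge160/\sqrt\varepsilon$ lines. Label its buses $0,\dots,n$ and set $u=1$ elsewhere. Let $\Omega$ be the compact set on which $x_j=|u_j|^2-1$ satisfies $|x_j|\le1/2$, and on which the angles $\arg(u_{j+1}/u_j)$ lie in $[-\pi/2,\pi/2]$ and sum to $2\pi$. The point $u_j=e^{2\pi\mathbf ij/n}$ belongs to $\Omega$ and has $g\le8\pi^2/n<\sqrt\varepsilon/2$.

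If some angle equals $\pm\pi/2$, then that line contributes at least $1$ to $g$. If some $|x_j|$ equals $1/2$, then (6) and $x_0=x_n=0$ give
$$g\ge\sum_j\Big[\tfrac12(x_{j+1}-x_j)^2+\tfrac\varepsilon2(x_{j+1}+x_j)^2\Big]\ge\sqrt\varepsilon\sum_j|x_{j+1}^2-x_j^2|\ge\frac{\sqrt\varepsilon}2.$$
Hence the minimum over $\Omega$ is attained in its interior. The objective separates over arcs, so this point is a local minimum of (2). It differs from $z$. ∎

## IV. Recovery guarantees above a voltage floor

The minimum in Proposition 2 shows no voltage collapse that would reveal the error. Our first guarantee rules out such points. It does not need Assumption 1.

**Theorem 3.** *Consider any exact measurements of the form (1), with any nonnegative weights. Suppose that every nonzero $h\in\mathbb C^N$ vanishing on $\mathcal P$ satisfies*
$$\sum_kw_k|t_k(h)|^2>16\sum_kw_k|\sigma_k|^2|h_{i(k)}|^2.\tag{7}$$
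*Then every feasible $s\ne\mathbf 1$ with $\min_i|s_i|\ge1/\sqrt2$ satisfies*
$$Dg[s-\mathbf 1]\ge g/5>0.$$
*In particular, every spurious critical point has a bus with $|u_i|<|z_i|/\sqrt2$.*

*Proof:* Let $h=s-\mathbf 1$. Fix $k$, and write $i=i(k)$ and $\omega=h_i/s_i$. Since $t_k(h)=t_k(s)$, differentiating (3) along $h$ gives
$$DR_k[h]=(1+\bar\omega)R_k-\sigma_k\bar h_i\bar\omega.$$
We complete the square and use $1-\omega=1/s_i$ to obtain the identity
$$D|R_k|^2[h]=\big(3-|s_i|^{-2}\big)|R_k|^2-|\sigma_kh_i|^2+|\omega R_k-\sigma_k\bar h_i|^2.$$
Summing over $k$ and applying (7) yields $Dg[h]\ge g-\|t(h)\|_w^2/16$.

Next, $|R_k/\bar s_i-t_k(h)|\le(1+\sqrt2)|\sigma_kh_i|$ by (3). A second use of (7) gives
$$\sqrt g\ge\frac1{\sqrt2}\Big(1-\frac{1+\sqrt2}4\Big)\|t(h)\|_w\ge0.28\,\|t(h)\|_w>0.$$
Therefore $\|t(h)\|_w^2/16\le4g/5$. ∎

Condition (7) is a generalized eigenvalue test, and it can be checked without knowing the true angles. Substituting $h_j=x_j/z_j$ gives
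$$|t_k(h)|=|z_i|\,\big|\ell_k(x)-\sigma_kx_i/|z_i|^2\big|,$$
which involves only the network, the readings and the voltage magnitudes.

Under Assumption 1, equations (4) and (5) show that (7) holds whenever
$$8(\tau^2+\varepsilon)<\lambda.\tag{8}$$
The dependence on $\varepsilon$ is correct up to a constant. To see this, take one PMU and $N=\lceil160/\sqrt\varepsilon\rceil$ in Proposition 2. Then $\lambda=1-\cos(\pi/N)\gtrsim\varepsilon$.

## V. Global recovery guarantees

Theorem 3 leaves open the possibility of low-voltage critical points. Its descent direction cannot exclude them, because
$$Dq[s-\mathbf 1]=2|s_i-s_j|^2\big(2|s_i|^2+2|s_j|^2-\operatorname{Re}(s_i+s_j)\big)$$
is negative when $s_i$ and $s_j$ are small, positive and distinct. Moving straight towards the solution can increase the residual of a line.

We use a different direction. Write $s_i=r_ie_i$ with $r_i\ge0$ and $|e_i|=1$, taking $e_i=1$ if $s_i=0$. Set
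$$v_i=s_i-\frac{e_i}{\max\{r_i,\delta\}}+\frac3\delta(e_i-1),\qquad\delta=\frac{\sqrt\lambda}{11}.\tag{9}$$
When we move along $-v$, the first two terms drive the *squared* magnitudes towards one, with a cutoff near zero voltage. Raising a voltage amplifies its phase errors, and the third term corrects the phases fast enough to compensate.

Let $\|\nabla g\|_*$ be the maximum of $Dg[x]$, in the coordinates $s$, over all $x$ that vanish on $\mathcal P$ and have $\|x\|_d\le1$.

**Theorem 4.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that Assumption 1 holds and*
$$\tau\le c_0\lambda,\qquad\varepsilon\le c_0\lambda^{4/3},\qquad\nu\le c_0\lambda^{1/2}.\tag{10}$$
*Then $z$ is the only critical point of (2), and every feasible point satisfies*
$$\|\nabla g\|_*^2\gtrsim\lambda^2g.\tag{11}$$
*If the readings $\sigma$ are replaced by arbitrary $\tilde\sigma$, with the PMU phasors still exact, then every critical point of the perturbed problem satisfies*
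$$\|s-\mathbf 1\|_d\lesssim\|\tilde\sigma-\sigma\|_w/\lambda.$$

*Proof:* See Appendix A. ∎

**Corollary 5.** *Under Assumption 1 and (10), with exact data, gradient descent in rectangular coordinates converges linearly to $z$ from any feasible initial point. The step size must be sufficiently small, depending on that point.*

*Proof:* We use the standard consequences of the Polyak–Łojasiewicz inequality [15], [16]. Along the gradient flow in the metric $\|\cdot\|_d$, inequality (11) gives $-\frac{d}{dt}\sqrt g\gtrsim\lambda\|ds/dt\|_d$. Each trajectory therefore has length $\lesssim\sqrt g/\lambda$ and converges to the only critical point. It follows that $g\gtrsim\lambda^2\|s-\mathbf 1\|_d^2$.

The initial sublevel set is thus compact, and the gradient is Lipschitz on a ball around it. A small enough step decreases $g$ by a fixed multiple of the squared gradient norm. By (11), this is at least a fixed fraction of $g$. ∎

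The eigenvalue condition converts into a count of PMUs. Let $\chi=\max_id_i/\min_{\{i,j\}}c_{ij}$. For identical lines at equal voltage magnitudes, $\chi$ is the maximum degree.

**Corollary 6.** *Under Assumption 1, for every real $m\ge1$ there is a placement with $|\mathcal P|\le1+N/m$ and $\lambda\ge1/(\chi m^2)$. Consequently, for exact data,*
$$1+c_0^{-1}N\sqrt{\chi\,(\tau+\varepsilon^{3/4}+\nu^2)}$$
*PMUs suffice to remove all spurious critical points.*

*Proof:* Root a spanning tree. Repeatedly choose a deepest bus whose remaining subtree has more than $m$ buses, place a PMU there, and delete that subtree. Finally, place a PMU at the root. This uses at most $1+N/m$ PMUs.

Each component of the tree minus $\mathcal P$ has at most $m$ buses and hangs from a PMU. Suppose that $x=0$ on $\mathcal P$. By Cauchy–Schwarz, each $|x_i|^2$ in a component is at most $m$ times the sum of squared differences over the parent edges of that component's buses. Hence $\sum_i|x_i|^2\le m^2\sum_{\{i,j\}}|x_i-x_j|^2$, which gives the bound on $\lambda$.

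Now let $\theta=\tau+\varepsilon^{3/4}+\nu^2$. Condition (10) holds if $\lambda\ge\theta/c_0^2$, so we take $m=c_0/\sqrt{\chi\theta}$. If $m<1$, the stated count exceeds $N$ and the claim is trivial. If $\theta=0$, one PMU suffices. ∎

Condition (10) demands more than (8), in both $\tau$ and $\varepsilon$. The next result shows that both differences are necessary.

**Theorem 7.** *Let $c>0$. There are instances with exact data, series lines and one PMU that satisfy Assumption 1 and have the following properties.*

*(a) For each $\theta\in(0,1)$, some instance has $\varepsilon=\nu=0$ and $\tau\le c\lambda^\theta$, and has a spurious local minimum.*

*(b) For each $\theta\in(0,4/3)$, some instance has $\tau=\nu=0$ and $\varepsilon\le c\lambda^\theta$, and has a spurious critical point.*

*Proof:* See Appendix B. ∎

## VI. Discussion

Consider flow measurements alone, and let the PMU coverage improve. Once $\lambda$ exceeds a constant times $\tau^2$, every spurious critical point has a depressed voltage somewhere. Once $\lambda$ exceeds a constant times $\tau$, none remains. Theorem 7(a) shows that low-voltage minima can persist in between.

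The results also qualify the observation in [1] that redundancy helps. With flows alone, the unloaded ring of Section III has no spurious critical point, by Theorem 4. Adding exact voltage measurements creates a spurious local minimum once the ring is long enough.

Several limitations remain. The constant $c_0$ is small and we have not optimized it, so (7) is the condition suited to numerical use. We have not evaluated it on benchmark systems. Theorem 4 requires injections to be weighted more lightly than flows, and we do not know whether the exponent $1/2$ is optimal. The examples in Theorem 7 use widely varying weights. The example in part (b) is not claimed to be a local minimum, so an exponent between $1$ and $4/3$ might suffice to exclude minima alone.

## VII. Conclusions

State estimation admits a global recovery guarantee on meshed networks without restricted isometry. With two-ended flow measurements and exact PMUs, it suffices that the loading and the remaining weights be small relative to suitable powers of one grounded Laplacian eigenvalue. The powers for loading and voltage weights are the best possible for uniqueness of the critical point.

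## Appendix

### A. Proof of Theorem 4

Fix a feasible $s$. The direction $v$ in (9) vanishes on $\mathcal P$, and a dot denotes the derivative along it. Put
$$\psi(r)=1/\max\{r,\delta\},\qquad\rho_i=r_i^2,\qquad F_i=r_i^{3/2}|e_i-1|.$$
Label the ends of each line so that $a=r_i\ge b=r_j$, and let $\omega=|e_i-e_j|$. For this line, define
$$P=\big(a|e_i-1|^2+b|e_j-1|^2\big)|s_i-s_j|^2+(a^2+b^2)(a+b)\omega^2,$$
$$U=\begin{cases}(a-b)^4/(ab),&b\ge\delta,\\ a^2,&b<\delta,\end{cases}\qquad\Gamma_{ij}=q+U+P/\delta.$$
All of these quantities are nonnegative. We will show that $\dot g\ge\mathcal E/2$, where
$$\mathcal E=\sum_{\{i,j\}}c_{ij}\Gamma_{ij}.$$

**Lemma 8.** *On each line,*
$$\dot q\ge\Gamma_{ij}+3q-80\delta^2\,\mathbb 1[b<\delta],\qquad|F_i-F_j|^2\le\tfrac92\,\delta\,\Gamma_{ij}.$$
*Moreover, the derivatives of $\bar s_i(s_i-s_j)$ and $\bar s_j(s_j-s_i)$ along $v$ have modulus $\lesssim\sqrt{\Gamma_{ij}}/\delta$.*

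*Proof:* We treat the three terms of (9) separately. The derivative of $q$ along $s$ is $4q$, and its derivative along $e-\mathbf 1$ is $P$. Since $q=(a^2+b^2)[(a-b)^2+ab\,\omega^2]$, its derivative along $-\psi(r)\circ e$ is
$$T-\big[\psi(a)(3a^2b+b^3)+\psi(b)(a^3+3ab^2)\big]\omega^2,$$
where
$$T=2(a-b)\big[\psi(b)(a^2-ab+2b^2)-\psi(a)(2a^2-ab+b^2)\big].$$
The subtracted term is at most $(a+b)^3\omega^2/\delta\le2P/\delta$. Hence $\dot q\ge4q+T+P/\delta$.

If $b\ge\delta$, the bracket in $T$ equals $(a-b)^3/(ab)$, so $T=2U$. If $b<\delta$, the bracket is at least $3a^2/(4\delta)-2a$. For $a\ge4\delta$, this gives $T\ge a^2=U$. For $a<4\delta$, it gives $T\ge-4a^2\ge U-80\delta^2$. This proves the first inequality.

Let $Z=|e_i-1||s_i-s_j|+a\omega$. Then $aZ^2\le2P$ and $Z\le6a$. The second inequality follows from
$$|F_i-F_j|\le(a^{3/2}-b^{3/2})|e_i-1|+b^{3/2}\omega\le\tfrac32\sqrt a\,Z.$$
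We also have $Z^2\le36\Gamma_{ij}$, because $Z^2\le2P/\delta$ if $b\ge\delta$, and $Z^2\le36U$ otherwise.

Finally, consider the two expressions in the last claim. Their derivatives along $s$ have modulus at most $2\sqrt q$. Their derivatives along $e-\mathbf 1$ have modulus at most $3Z$, since $|e_j-1|\le|e_i-1|+\omega$ and $|s_i-s_j|\le2a$. Along $-\psi(r)\circ e$, the derivatives are
$$-2a\psi(a)+\big(b\psi(a)+a\psi(b)\big)\bar e_ie_j\quad\text{and}\quad-2b\psi(b)+\big(b\psi(a)+a\psi(b)\big)\bar e_je_i.$$
Replacing the phase factor by $1$ changes either one by at most $2a\omega/\delta\le2Z/\delta$. If $b\ge\delta$, what remains equals $(a-b)^2/(ab)\le\sqrt U/\delta$. If $b<\delta$, it has modulus at most $2a/\delta=2\sqrt U/\delta$. Adding the three contributions proves the claim. ∎

**Lemma 9.** *Let $S=\|\rho-\mathbf 1\|_d^2$. Then*
$$\sum_{\{i,j\}}c_{ij}\,\dot q\ \ge\ \mathcal E,\tag{12}$$
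$$S+\|s-\mathbf 1\|_d^2\lesssim\mathcal E/\lambda,\qquad\|v\|_d^2+\|\dot\rho\|_d^2\lesssim\mathcal E/\lambda^2,\tag{13}$$
$$\sum_id_i\big[(1-\rho_i)\dot\rho_i\big]_+\lesssim\mathcal E/\lambda^{4/3}.\tag{14}$$

*Proof:* Let $H=\|F\|_d^2$. Both $\rho-\mathbf 1$ and $F$ vanish on $\mathcal P$. Thus (5), (6) and Lemma 8 give
$$\tfrac12\lambda S\le\sum c_{ij}\,q\le\mathcal E,\qquad H\lesssim\delta\,\mathcal E/\lambda.\tag{15}$$
We repeatedly use the fact that $(\rho_i-1)^2\ge1/2$ when $r_i\le1/2$.

The lines with $b<\delta$ have total weight at most $\sum_{r_i<\delta}d_i\le2S$. Summing Lemma 8 gives
$$\sum c_{ij}\,\dot q\ge\mathcal E+\big(\tfrac32\lambda-160\delta^2\big)S.$$
Since $\delta^2=\lambda/121$, this proves (12).

The remaining estimates hold at each bus, so we omit the index. Splitting at $r=1/2$ gives $|e-1|^2\le8F^2+8(\rho-1)^2$. Also,
$$|s-1|\le|\rho-1|+|e-1|,\qquad|r-\psi(r)|\le2|\rho-1|/\delta.$$
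Hence $\|s-\mathbf 1\|_d^2\lesssim S+H$ and $\|v\|_d^2\lesssim(S+H)/\delta^2$.

Next, $\dot\rho=\alpha+\beta$, where
$$\alpha=2r\big(r-\psi(r)\big),\qquad\beta=3r|e-1|^2/\delta.$$
The first term satisfies $\alpha(\rho-1)\ge0$ and $|\alpha|\le2|\rho-1|$. Splitting at $r=\delta$ gives $\beta^2\lesssim F^2/\delta^3+(\rho-1)^2$. Together with (15), these bounds prove (13).

For (14), let $\eta=\delta^{1/3}\le1/2$ and split at $r=\eta$:
$$\big[(1-\rho)\dot\rho\big]_+\le[1-\rho]_+\,\beta\le\frac3\delta\Big(\frac{F^2}{\eta^2}+8\eta(\rho-1)^2\Big).$$
By (15), the weighted sum is $\lesssim\delta^{-2/3}\mathcal E/\lambda\lesssim\mathcal E/\lambda^{4/3}$. ∎

*Proof of Theorem 4:* On the power measurements, write (3) as $R=A+B$, where $A_k=\bar s_it_k(s)$ and $B_k=\sigma_k(\rho_i-1)$.

The flow entries satisfy $\|A_{\rm flow}\|_w^2=\sum c_{ij}\,q$. Therefore (12) and Lemma 8 give
$$2\operatorname{Re}\langle A_{\rm flow},\dot A_{\rm flow}\rangle_w\ge\mathcal E,\qquad\|A_{\rm flow}\|_w^2\le\mathcal E,\qquad\|\dot A_{\rm flow}\|_w^2\lesssim\mathcal E/\lambda.$$
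Each injection entry of $A$ is the sum of the flow entries at its bus. By Cauchy–Schwarz,
$$\|A_{\rm inj}\|_w^2\le\nu\,\mathcal E,\qquad\|\dot A_{\rm inj}\|_w^2\lesssim\nu\,\mathcal E/\lambda.$$
From the definition of $\tau$ and (13),
$$\|B\|_w\lesssim\tau\sqrt{\mathcal E/\lambda},\qquad\|\dot B\|_w\lesssim\tau\sqrt{\mathcal E}/\lambda.$$
We expand $2\operatorname{Re}\langle A+B,\dot A+\dot B\rangle_w$ and bound the voltage measurements using (14). For an absolute constant $C$, this gives
$$\dot g\ge\mathcal E-C\Big(\frac{\nu}{\lambda^{1/2}}+\frac\tau\lambda+\frac{\tau^2}{\lambda^2}+\frac{\varepsilon}{\lambda^{4/3}}\Big)\mathcal E.$$
Thus $\dot g\ge\mathcal E/2$ if $c_0$ is small enough.

At a critical point, we conclude that $\mathcal E=0$, and so $s=\mathbf 1$ by (13). At a general point,
$$\mathcal E/2\le\|\nabla g\|_*\|v\|_d\lesssim\|\nabla g\|_*\sqrt{\mathcal E}/\lambda.$$
Since $g\le\|A+B\|_w^2+\varepsilon S\lesssim\mathcal E$, this proves (11).

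Finally, the bounds above give $\|\dot R\|_w^2\lesssim\mathcal E/\lambda$ over all measurements, the voltage entries contributing at most $\varepsilon\|\dot\rho\|_d^2$. A critical point of the perturbed problem satisfies $\dot g=2\operatorname{Re}\langle\tilde\sigma-\sigma,\dot R\rangle_w$. Hence $\mathcal E\lesssim\|\tilde\sigma-\sigma\|_w^2/\lambda$, and (13) gives the error bound. ∎

### B. Proof of Theorem 7

All lines are series lines with unit admittance. Both examples attach a small network to the end of a feeder whose weights grow geometrically.

*The feeder.* For $\xi\in(0,1)$, define $K$ and $p$ by
$$K=\frac{1-\xi+2\xi^2}{\xi^3(2-\xi+\xi^2)}=\xi^{-2p}.$$
Then $K\xi^2=1+(1-\xi)^3/[\xi(2-\xi+\xi^2)]$. It follows that $p>1$, and that $p\to1$ as $\xi\to1$.

The feeder has buses $0,\dots,n$, with $z=1$ throughout and $\mathcal P=\{0\}$. Line $\{k-1,k\}$ has weight $K^k$. Its contribution to $g$ is
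$$\Phi(u)=\sum_{k=1}^nK^kq(u_{k-1},u_k).$$
We put $x=\xi^{2n}$ and let $n\to\infty$ with $\xi$ fixed. Constants in this appendix may depend on $\xi$ and on the shape of the attached network, but not on $n$.

**Lemma 10.** *Let $u_k^\star=\xi^k$ and $\kappa=(1-\xi)(1-\xi+2\xi^2)/\xi^3$. At $u^\star$, the derivatives of $\Phi$ in $u_1,\dots,u_{n-1}$ vanish, and the derivative in $\operatorname{Re}u_n$ is $-2\kappa x^{3/2-p}$. For every complex $u$ with $u_0=1$,*
$$\Phi(u)\ge\Phi(u^\star)-\kappa x^{1-p}\big(|u_n|^2-x\big).\tag{16}$$

*Proof:* Imaginary derivatives vanish by conjugation symmetry. For $0<k<n$, the real derivative is
$$2(1-\xi)K^k\xi^{3k-3}\big[K\xi^3(2-\xi+\xi^2)-(1-\xi+2\xi^2)\big]=0.$$
For $k=n$, only the negative term is present, and it equals $-2\kappa x^{3/2-p}$.

Replacing each $u_k$ by $|u_k|$ does not increase $\Phi$. For $a,b\ge0$, put $\mu=a^2+b^2$ and $\gamma=a^2-b^2$. Then
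$$q(a,b)=\mu^2-\mu\sqrt{\mu^2-\gamma^2}.$$
This is a series with positive coefficients in the convex functions $(|\gamma|^j/\mu^{j-1})^2$, $j\ge1$. Hence $\Phi(|u|)$ is convex in the squared magnitudes, and (16) is its tangent inequality at $u^\star$. ∎

Each attached network will have a fixed number of buses, and weights $c_{ij}$ between a positive constant and $O(x^{-p})$. Over the whole network, we then have $\sum1/c_{ij}=O(1)$ and $\sum d_i=O(x^{-p})$. Cauchy–Schwarz along paths from bus $0$ gives
$$1/\lambda\le\Big(\sum_id_i\Big)\Big(\sum_{\{i,j\}}1/c_{ij}\Big)=O(x^{-p}).\tag{17}$$

*Proof of part (a).* Choose $\xi$ so that $p\theta<1$. We attach a ring of $4m$ lines, identifying its bus $0$ with the end of the feeder. Let $\zeta_0,\dots,\zeta_{4m}=\zeta_0$ traverse the rectangle with successive corners
$$0,\qquad4\pi\mathbf i,\qquad\tfrac12+4\pi\mathbf i,\qquad\tfrac12,$$
using $m$ equal steps on each side.

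For phasors $y$ on the ring, write $\rho_j=|y_j|^2$ and $\phi_j=\arg(y_{j+1}/y_j)$, and let $\Delta$ denote a forward difference. Define $E(y)$ as the sum of $|\bar y_i(y_i-y_j)-(\zeta_i-\zeta_j)|^2$ over ordered pairs of adjacent buses. Separating real and imaginary parts gives
$$E=\sum_j\Big[\tfrac12(\Delta\rho_j-2\operatorname{Re}\Delta\zeta_j)^2+2\big(\sqrt{\rho_j\rho_{j+1}}\sin\phi_j-\operatorname{Im}\Delta\zeta_j\big)^2+\tfrac12|\Delta y_j|^4\Big].$$
Let $\Omega$ be the compact set defined by
$$|\rho_j-1-2\operatorname{Re}\zeta_j|\le\tfrac12,\qquad|\phi_j|\le\tfrac\pi2,\qquad\sum_j\phi_j=2\pi.$$
Define $y^\star\in\Omega$ by $y_0^\star=1$ and $\rho_j=1+2\operatorname{Re}\zeta_j$, with $\phi_j$ equal to $4\pi/m$, $0$, $-2\pi/m$ and $0$ on the four sides. Then $E(y^\star)=O(m^{-3})$.

We claim that $E>m^{-2}$ on the boundary of $\Omega$ when $m$ is large. In this step, the constants are independent of $m$. Suppose that $y\in\Omega$ and $E(y)\le m^{-2}$. The third term of $E$ gives $\phi_j=O(m^{-1/2})$, and hence $\sum_j|\phi_j-\sin\phi_j|=O(m^{-1/2})$. Cauchy–Schwarz applied to the first term gives
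$$\rho_j=\rho_0+2\operatorname{Re}\zeta_j+O(m^{-1/2}).$$
Applied to the second term, it then gives
$$2\pi=\sum_j\phi_j=\frac{4\pi}{\rho_0}-\frac{4\pi}{\rho_0+1}+O(m^{-1/2}).$$
Thus $\rho_0=1+O(m^{-1/2})$, and none of the inequalities defining $\Omega$ is tight. This proves the claim. Fix such an $m$, large enough that also $E(y^\star)\le m^{-2}/2$.

Give the ring the true state $z_j=1+x\zeta_j$ and line weights $2\kappa m^2x^{-p}$. Use no voltage or injection measurements. Then $\tau=O(x)$, so (17) gives $\tau/\lambda^\theta\to0$.

Substitute $u=\sqrt x\,y$ on the ring. Uniformly for $y\in\Omega$,
$$g=\Phi(u)+2\kappa m^2x^{2-p}\big(E(y)+O(x)\big).$$
At the point formed from $u^\star$ and $y^\star$, this is at most
$$\Phi(u^\star)+\kappa x^{2-p}\big(1+O(x)\big).$$
If $y$ lies on the boundary of $\Omega$, then (16) and $\rho_0\le3/2$ show that it is at least
$$\Phi(u^\star)+\kappa x^{2-p}\big(\tfrac32+O(x)\big),$$
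whatever the interior feeder voltages are.

The function $\Phi$ is coercive, because $q(u_i,u_j)\ge|u_i-u_j|^4/2$. For small $x$, the minimum of $g$ over $\mathbb C^{n-1}\times\Omega$ is therefore attained at an interior point. This is a local minimum of (2). Its ring voltages are $O(\sqrt x)$, so it is spurious.

*Proof of part (b).* Choose $\xi$ so that $p<3/2$ and $p\theta<1+p/3$. Extend the feeder by a line $\{n,n+1\}$ of weight $1$ and a line $\{n+1,n+2\}$ of weight $x^{-p}$. Let $z=\mathbf 1$, and add a single voltage measurement of weight $w$ at bus $n+1$. Then $\tau=\nu=0$.

Set $u=u^\star$ on the feeder and $u_{n+1}=u_{n+2}=-\beta$, and put $a=\sqrt x$. All imaginary derivatives vanish, and the last line contributes no gradient. By Lemma 10, this point is critical if
$$(a+\beta)(2a^2+a\beta+\beta^2)=\kappa x^{3/2-p},$$
$$(a+\beta)(a^2+a\beta+2\beta^2)=2w\beta(1-\beta^2).$$
For small $x$, the first equation has a positive solution $\beta=\Theta(x^{1/2-p/3})$. This solution satisfies $\beta\to0$ and $a/\beta\to0$. The second equation then defines a positive weight $w=\Theta(\beta^2)$. Consequently,
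$$\varepsilon=w/d_{n+1}=O(x^{1+p/3}),$$
and (17) gives $\varepsilon/\lambda^\theta\to0$. The critical point differs from $z$, so it is spurious. ∎
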